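# The Order of Euler Approximations of Nonconvex Differential Inclusions in Infinite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which sets of velocities allow Euler's method to converge with order one for nonconvex differential inclusions in infinite dimensions. Let $X$ be a Banach space of nontrivial type, and let $K\subset X$ be closed, convex, symmetric, and of radius one. Consider all compact-valued inclusions with velocities in $K$ that are $1$-Lipschitzian in state and time. We prove that the worst error in the reachable set after $N$ Euler steps is $\gamma_N(K)/N$, up to factors depending only on $X$. Here $\gamma_N(K)$ measures how large a Gaussian vector must be for its Cameron–Martin unit ball to contain any $N$ prescribed points of $K$. The method has order one for every such inclusion if and only if $K$ lies in the Cameron–Martin space of a Radon Gaussian measure on $X$. In Hilbert spaces the error is given by a nuclear norm, which yields exact rates for Sobolev and bounded-variation velocities.

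**Keywords:** differential inclusions, infinite dimension, Euler method, order of convergence, Cameron–Martin space, vector balancing.

**Mathematics Subject Classifications:** 34A60, 49M25, 46B09, 60B11.

## 1 Introduction

This paper concerns the accuracy of Euler's method for differential inclusions with nonconvex compact values in Banach spaces. Mordukhovich [13] showed that every solution of a Lipschitzian inclusion of this kind is a $W^{1,2}$-limit of Euler broken lines; see [5] for one-sided Lipschitzian inclusions in Hilbert spaces. The error estimate in [13, Remark 3.2] depends on the regularity of the solution and gives no rate when the velocity is merely measurable. In $\mathbb R^d$ no such regularity is needed. With stepsize $h$, the error is $O(h)$ for convex values (Dontchev and Farkhi [6]). For nonconvex values Grammel [8] obtained $O(\sqrt h)$, and Sandberg [16, 17] obtained $O(h)$. Sandberg's constant is quadratic in $d$, and he showed that it must grow at least like $\sqrt d$.

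Thus first-order accuracy cannot pass to infinite dimensions without a condition on the velocities. The compactness assumed in [13] is one way to make them nearly finite-dimensional, and it suggests our question: *how small must a set of velocities be for Euler's method to keep order one, and what is the order otherwise?* For a closed, bounded, convex, symmetric set $K$ in a space of nontrivial type, for example $L^p$ with $1<p<\infty$, we obtain results of three kinds:

**(a)** the worst error in the reachable set, over Lipschitzian inclusions with velocities in $K$, is determined up to constants for every $N$ by a Gaussian quantity $\gamma_N(K)$ (Theorem 5.2);

**(b)** no better rate holds for all these inclusions, even if the constant may depend on the inclusion (Theorem 5.3);

**(c)** order one holds for all of them exactly when $K$ lies in a Cameron–Martin space (Theorem 6.1).

The upper estimate combines known tools: the projection algorithm of [13], the halving method of Lovász, Spencer, and Vesztergombi [12], and the theorem of Kulkarni, Reis, and Rothvoss [10] on balanced partial sums, which develops Banaszczyk's work [2]. Hilbert–Schmidt conditions already occur in Banaszczyk's study of rearranged series [1]. For the Euclidean ball of $\mathbb R^d$, the recent preprint [14] balances all partial sums simultaneously within $O(\sqrt d)$.

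The main work is the matching lower estimate for an arbitrary $K$. The closest result known to us is due to Dadush, Nikolov, Talwar, and Tomczak-Jaegermann [4]. They introduced a Gaussian quantity of the same kind and showed that it governs the balancing of a *single* signed sum up to powers of the logarithm of the dimension. We take from them the use of an extremal ellipsoid together with $K$-convexity. For *averages of partial sums* we remove the logarithms, by combining a statistical two-point argument with time reversal. We then realize these averages as endpoint errors of autonomous Lipschitzian inclusions.

The letters $c,C$ denote positive absolute constants, and $C_X$ depends only on $X$. Their values may change from line to line.

## 2 Differential Inclusions and the Gaussian Size of Velocity Sets

Let $X$ be a real Banach space. Consider the inclusion
$$\dot x(t)\in F(x(t),t)\quad\text{a.e. } t\in[0,1],\qquad x(0)=0. \tag{2.1}$$
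As in [13], a solution is the Bochner integral of its derivative. For $N\in\mathbb N$ put $h=1/N$ and $t_j=jh$. The discrete approximation of (2.1) is
$$x_{j+1}\in x_j+hF(x_j,t_j),\quad j=0,\dots,N-1,\qquad x_0=0. \tag{2.2}$$
We write $x^N(\cdot)$ for the broken line through the points $x_j$, and call the intervals $[t_j,t_{j+1}]$ *cells*. The following hypotheses are in force throughout.

**(A1)** $K\subset X$ is closed, convex, and symmetric, with $\sup_{v\in K}\|v\|=1$.

**(A2)** The values of $F$ are nonempty compact subsets of $K$, and
$$\operatorname{haus}\big(F(x,t),F(y,s)\big)\le\|x-y\|+|t-s|.$$

Denote by $\mathcal F(K)$ the class of mappings satisfying (A2). Let $R(F)$ and $R_N(F)$ be the sets reached at time $1$ by (2.1) and (2.2), and put
$$\Delta_N(F):=\operatorname{haus}\big(R(F),R_N(F)\big),\qquad \Delta_N(K):=\sup_{F\in\mathcal F(K)}\Delta_N(F).$$

All Gaussian vectors below are centered and Radon; see [3] for their basic properties.

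**Definition 2.1 (Gaussian size).** A Gaussian vector $\Gamma$ in $X$ *dominates* a set $A\subset X$ if
$$f(v)^2\le \mathbb E f(\Gamma)^2\quad\text{for all } v\in A,\ f\in X^*.$$
Equivalently, $A$ lies in the unit ball of the Cameron–Martin space of $\Gamma$. We set
$$\gamma(A):=\inf\{\mathbb E\|\Gamma\| : \Gamma\text{ dominates }A\},\qquad \gamma_N(K):=\sup\{\gamma(A): A\subset K,\ |A|\le N\},$$
and $\bar\gamma_N(K):=\sum_{l\ge0}2^{-l}\gamma_{2^lN}(K)$.

Recall that $X$ has *nontrivial type* if, for some $p\in(1,2]$, we have $\mathbb E\|\sum\varepsilon_ix_i\|\le C_X(\sum\|x_i\|^p)^{1/p}$ for all finite families $(x_i)$ and independent fair signs $\varepsilon_i$.

**Proposition 2.2 (elementary properties).**

(i) *$\gamma(tA)=|t|\gamma(A)$, $\ \gamma(A\cup B)\le\gamma(A)+\gamma(B)$, and $\gamma(A+B)\le\sqrt2\,(\gamma(A)+\gamma(B))$.*

(ii) *$\sqrt{2/\pi}\le\gamma_N(K)\le N$ and $\gamma_{mN}(K)\le m\gamma_N(K)$.*

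(iii) *If $X$ has type $p>1$, then $\gamma_{mN}(K)\le C_Xm^{1/p}\gamma_N(K)$. Consequently $\bar\gamma_N(K)\le C_X\gamma_N(K)\le C_XN^{1/p}$.*

**Proof.** Homogeneity is clear. If independent vectors $\Gamma_1,\Gamma_2$ dominate $A,B$, then $\Gamma_1+\Gamma_2$ dominates $A\cup B$, and $\sqrt2(\Gamma_1+\Gamma_2)$ dominates $A+B$. This gives (i). Assertion (ii) follows from (i) and $\gamma(\{v\})=\sqrt{2/\pi}\,\|v\|$. For (iii), split a set of at most $mN$ points into $m$ sets of at most $N$ points, dominated by independent vectors $\Gamma_i$. By symmetry and the equivalence of Gaussian moments,
$$\mathbb E\Big\|\sum\Gamma_i\Big\|\le C_X\Big(\sum\mathbb E\|\Gamma_i\|^p\Big)^{1/p}\le C_Xm^{1/p}\max_i\mathbb E\|\Gamma_i\|.\qquad\triangle$$

Let $G=(g_1,\dots,g_d)$ be a standard Gaussian vector. Denote by $\kappa=\kappa(X)\ge1$ the supremum over $d$ of the norms of the projections
$$\varphi(G)\longmapsto\sum_{k\le d}g_k\,\mathbb E[g_k\varphi(G)] \tag{2.3}$$
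on the $X$-valued $L^2$ space. Pisier's theorem [15] says that $\kappa<\infty$ if and only if $X$ has nontrivial type; see [9, Section 7.4] for this Gaussian form. In Hilbert spaces $\kappa=1$. By restriction and duality, (2.3) also has norm at most $\kappa$ on $E^*$-valued functions, for every finite-dimensional subspace $E\subset X$.

## 3 Strong Approximation with an Error Estimate

In this section $X$ is an arbitrary Banach space. Call a random vector $Z\in\mathbb R^d$ *$10$-subgaussian* if $\mathbb E\exp(\langle Z,\theta\rangle^2/100)\le2$ for all unit vectors $\theta$. We use two known facts.

- Every finite sequence in the Euclidean unit ball admits random signs for which each signed partial sum is $10$-subgaussian [10, Theorem 1].
- Every $10$-subgaussian vector satisfies $\mathbb E\|Z\|\le C\,\mathbb E\|G\|$ for every norm on $\mathbb R^d$. This is Talagrand's comparison theorem; see [20, Section 8.6].

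**Lemma 3.1 (balanced signs).** *For any $d_1,\dots,d_n\in X$ there are random signs $\varepsilon_i$ with $\mathbb E\varepsilon_i=0$ and*
$$\mathbb E\Big\|\sum_{i\le k}\varepsilon_id_i\Big\|\le C\gamma(\{d_1,\dots,d_n\}),\qquad k\le n.$$

**Proof.** Let $\Gamma$ dominate the $d_i$, with $\mathbb E\|\Gamma\|$ at most twice the infimum. Give their span the Cameron–Martin inner product, in which each $d_i$ has length at most one. The standard Gaussian vector $G$ of this span is a conditional expectation of $\Gamma$, so $\mathbb E\|G\|\le\mathbb E\|\Gamma\|$. Apply the two facts above, and multiply all the signs by one independent fair sign. $\triangle$

For a solution $\bar x$ of (2.1), let $w=\dot{\bar x}$, let $\bar w_j$ be the mean of $w$ on the $j$th cell, and put
$$\xi_N:=\sum_{j<N}\int_{t_j}^{t_{j+1}}\|w(t)-\bar w_j\|\,dt.$$
Then $\xi_N\to0$, since continuous functions are dense in $L^1([0,1];X)$.

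**Theorem 3.2 (strong approximation with a Gaussian rate).** *Let $F\in\mathcal F(K)$ and $\bar\gamma_N:=\bar\gamma_N(K)<\infty$. For every solution $\bar x$ of (2.1) there is an Euler broken line such that*
$$\|x^N(1)-\bar x(1)\|+\int_0^1\|x^N-\bar x\|\,dt\le C\bar\gamma_Nh,\qquad \int_0^1\|\dot x^N-\dot{\bar x}\|\,dt\le C(\bar\gamma_Nh+\xi_N). \tag{3.1}$$
*Moreover, $\Delta_N(F)\le C\bar\gamma_Nh$.*

**Proof.** By the law of large numbers, for some $L$ we can choose in each cell a list of $2^L$ times with the following properties. Inclusion (2.1) holds at each of these times. The averages of $w$ and of $\|w-\bar w_j\|$ over the list are within $h$ of their means over the cell.

We halve the lists $L$ times. Suppose each has $2^l$ entries. Split each list into pairs $(s,s')$, and order the resulting $2^{l-1}N$ differences $d=w(s)-w(s')\in2K$ by cells. Choose signs for this sequence by Lemma 3.1. Keep $s$ if the sign is positive and $s'$ otherwise. The average of $w$ over the $j$th list changes by $2^{-l}\sum\varepsilon d$, summed over the pairs in that list. Given the earlier rounds, the total change over the first $k$ lists therefore has expected norm at most $C2^{-(l-1)}\gamma_{2^{l-1}N}(K)$.

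At the end one time $s_j$ survives in each cell, and it is uniformly distributed on the original list. Summing over the rounds gives
$$\mathbb E\Big\|\sum_{j<k}(w(s_j)-\bar w_j)\Big\|\le C\bar\gamma_N+1\quad(k\le N),\qquad h\sum_{j<N}\mathbb E\|w(s_j)-\bar w_j\|\le\xi_N+h. \tag{3.2}$$

Now let $x_{j+1}=x_j+hv_j$, where $v_j$ is a point of $F(x_j,t_j)$ nearest to $w(s_j)$. Put $\delta_j=\|x_j-\bar x(t_j)\|$. By (A2),
$$\|v_j-w(s_j)\|\le\delta_j+2h. \tag{3.3}$$
Since $\bar x(t_k)=h\sum_{j<k}\bar w_j$, estimates (3.2) and (3.3) yield
$$\mathbb E\delta_k\le h\sum_{j<k}\mathbb E\delta_j+(C\bar\gamma_N+3)h.$$
The discrete Gronwall lemma and $\bar\gamma_N\ge\sqrt{2/\pi}$ give $\mathbb E\delta_k\le C\bar\gamma_Nh$ for all $k$. On the $j$th cell we have
$$\|x^N-\bar x\|\le\delta_j+2h,\qquad \|v_j-w\|\le\delta_j+2h+\|w(s_j)-\bar w_j\|+\|\bar w_j-w\|.$$
Hence both estimates in (3.1) hold in expectation. By Markov's inequality, some realization satisfies both with tripled constants.

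Conversely, every Euler broken line satisfies $\operatorname{dist}(\dot x^N(t);F(x^N(t),t))\le2h$ a.e. It lies in a closed separable subspace $Y$ with $F(Y\times[0,1])\subset Y$, because $F$ maps separable sets into separable sets. Filippov's theorem in separable Banach spaces [7] states that, for a $1$-Lipschitzian inclusion on $[0,1]$, an arc with defect at most $\rho>0$ is uniformly within $2\rho$ of a solution with the same initial point. So $x^N(1)$ is within $4h$ of $R(F)$. $\triangle$

**Remark 3.3 (comparison with [13]).** In a space of nontrivial type $\bar\gamma_Nh\to0$. Since the velocities are bounded, the broken lines in (3.1) converge to $\bar x$ in $W^{1,2}$. Thus, under (A1) and (A2), the strong approximation of [13, Theorem 3.1] can be achieved with endpoint error $C_X\gamma_N(K)/N$, whatever the regularity of $\bar x$.

## 4 A Lower Estimate for Partial Sums

In this section and the next, $X$ has nontrivial type. We first put a finite set into an extremal position, in the spirit of [4].

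**Lemma 4.1 (extremal position).** *Let $A\subset X$ be finite, with span $E\ne\{0\}$. There are an inner product on $E$, distinct points $a_1,\dots,a_m\in A$ of Euclidean length one, and weights $p_i>0$ with sum one, having the following property. If $G$ is the standard Gaussian vector of $E$, $\lambda:=\mathbb E\|G\|$, and $D:=\sum p_i\,a_i\otimes a_i$, then*
$$\lambda\ge\gamma(A),\qquad \mathbb E\sup_{y\in E,\ \|y\|\le1}\langle DG,y\rangle\le\kappa/\lambda. \tag{4.1}$$

**Proof.** Start with any Euclidean norm $|\cdot|$ on $E$. Minimize $\mathbb E\|BG\|$ over invertible operators $B$ such that $|B^{-1}a|\le1$ for all $a\in A$. The constraints bound $B^{-1}$ and the objective bounds $B$, so a minimizer exists. After changing the inner product we may assume that it is the identity $I$. Then $G$ dominates $A$, and $\lambda\ge\gamma(A)$.

Let $\varphi(y)$ be the gradient of $\|\cdot\|$ at $y$. It exists a.e., has dual norm one, and satisfies $\langle\varphi(y),y\rangle=\|y\|$. The gradient of the objective at $I$ is the operator
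$$My:=\mathbb E[\langle G,y\rangle\varphi(G)].$$
The gradient of $B\mapsto|B^{-1}a|^2$ at $I$ is $-2a\otimes a$. All active constraints decrease strictly in the direction $I$, so the Karush–Kuhn–Tucker conditions apply. They give $M=\sum\mu_i\,a_i\otimes a_i$, with $\mu_i>0$ and $|a_i|=1$.

Taking traces, we get $\sum\mu_i=\lambda$. Thus $M=\lambda D$ with $p_i=\mu_i/\lambda$. Finally, $MG$ is the image of $\varphi(G)$ under (2.3), so its expected dual norm is at most $\kappa$. $\triangle$

The next lemma assigns a short list of directions to each point of a ball. A step in a direction $a_i$ must appear on the list of one of its two endpoints. The proof uses least squares estimation and Le Cam's two-point method; see [19] for the latter.

**Lemma 4.2 (lists of directions).** *In the setting of Lemma 4.1, let $q=2^{-152}$. There are an absolute constant $c>0$ and sets $L(y)\subset\{1,\dots,m\}$, $y\in E$, such that, with $R:=c\lambda/\kappa$:*

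(i) *$\sum_{i\in L(y)}p_i\le q$ for every $y$;*

(ii) *if $\|y\|,\|y'\|\le R$ and $y'-y=\tau a_i$ with $1\le|\tau|\le13$, then $i\in L(y)\cup L(y')$.*

**Proof.** Let $\mathcal B=\{y\in E:\|y\|\le R\}$. Define $U:E\to\mathbb R^m$ by $(Uy)_i=\sqrt{p_i}\langle a_i,y\rangle$, so that $U^*U=D$. Let $\pi(z)$ be the Euclidean projection of $Uz$ onto the compact convex set $U\mathcal B$. For $y\in\mathcal B$ put
$$\theta_i(z):=\pi_i(z)/\sqrt{p_i},\qquad r_i(y):=\mathbb E\big(\theta_i(y+G)-\langle a_i,y\rangle\big)^2.$$
The variational inequality for the projection gives
$$|\pi(y+G)-Uy|^2\le\langle UG,\pi(y+G)-Uy\rangle\le\sup_{u\in\mathcal B}\langle DG,u\rangle-\langle DG,y\rangle.$$
Taking expectations and using (4.1), we obtain
$$\sum_ip_ir_i(y)\le\kappa R/\lambda=c. \tag{4.2}$$

Now let $y,y'$ be as in (ii). The numbers $\langle a_i,y\rangle$ and $\langle a_i,y'\rangle$ differ by at least one. Hence, for every $z$,
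$$(\theta_i(z)-\langle a_i,y\rangle)^2+(\theta_i(z)-\langle a_i,y'\rangle)^2\ge\tfrac12.$$
Integrate this against the minimum of the densities of $y+G$ and $y'+G$. That minimum has integral $2\Phi(-|\tau|/2)$, where $\Phi$ is the standard normal distribution function. Therefore
$$r_i(y)+r_i(y')\ge\Phi(-13/2)=:2\delta.$$
Set $L(y)=\{i:r_i(y)\ge\delta\}$ for $y\in\mathcal B$, and $L(y)=\emptyset$ otherwise. Then (ii) holds, and (4.2) gives (i) with $c=q\delta$. $\triangle$

**Theorem 4.3 (partial sums with odd coefficients).** *Let $A\subset X$ and $1\le|A|\le n$. There are $u_1,\dots,u_n\in A$ such that*
$$\frac1n\sum_{k=1}^n\Big\|\sum_{l\le k}(2b_l-1)u_l\Big\|\ge\frac{c\,\gamma(A)}{\kappa} \tag{4.3}$$
*for all integers $b_l\ge0$ with $\sum b_l\le4n$.*

**Proof.** We may assume that $A\ne\{0\}$ and use the objects of Lemmas 4.1 and 4.2. Draw $i_1,\dots,i_n$ independently with law $(p_i)$, and put $u_k=a_{i_k}$. For an admissible $b=(b_l)$, write $S_k=\sum_{l\le k}(2b_l-1)u_l$ and $S_0=0$. Call $b$ *bad* if $\sum_k\|S_k\|\le nR/8$. Since $R\ge c\gamma(A)/\kappa$, it suffices to show that with positive probability no $b$ is bad.

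Let $b$ be bad. At most $n/8$ of the $S_k$ have norm exceeding $R$. Thus at most $n/4$ of the steps from $S_{k-1}$ to $S_k$ have such an endpoint. At most $n/2$ indices have $b_k\ge8$. By Lemma 4.2(ii), at least $n/4$ indices satisfy $i_k\in L(S_{k-1})\cup L(S_k)$. Hence one of the relations
$$i_k\in L(S_{k-1}),\qquad\qquad i_k\in L(S_k) \tag{4.4}$$
holds for at least $n/8$ indices $k$.

Fix $b$ and a set $J$ of $\lceil n/8\rceil$ indices. The vector $S_{k-1}$ depends only on $i_1,\dots,i_{k-1}$. By successive conditioning and Lemma 4.2(i), the first relation in (4.4) holds throughout $J$ with probability at most $q^{n/8}$.

For the second relation we reverse time. The final sum $S_n$ belongs to the deterministic set
$$Z=\Big\{\sum_{i\le m}\nu_ia_i:\ \nu_i\in\mathbb Z,\ \sum|\nu_i|\le9n\Big\},\qquad |Z|\le2^m\binom{9n+m}{m}\le2^{11n}.$$
For fixed $z\in Z$, the vector $S_k^z:=z-\sum_{l>k}(2b_l-1)u_l$ depends only on $i_{k+1},\dots,i_n$. Conditioning in the reverse order shows that $i_k\in L(S_k^z)$ throughout $J$ with probability at most $q^{n/8}$. When $z=S_n$, we have $S_k^z=S_k$.

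There are $\binom{5n}{n}\le2^{5n}$ choices of $b$ and at most $2^n$ choices of $J$. So the probability that some $b$ is bad is at most
$$2^{5n}\,2^n\,(1+2^{11n})\,q^{n/8}\le(2^{18}q^{1/8})^n=2^{-n}<1.\qquad\triangle$$

## 5 Exact Order of Discrete Approximations

Theorem 4.3 prescribes a new vector at every step, whereas a Lipschitzian right-hand side changes slowly. We will therefore make all the vectors available at all times, and charge for using them at the wrong time.

Fix $e\in K$ with $\|e\|\ge1/2$, and $f\in X^*$ with $f(e)=1$ and $\|f\|=1/\|e\|$. Let $Px=x-f(x)e$, so that $\|P\|\le2$ and $P(K)\subset3K$. Put
$$K_0:=\tfrac16P(K)\subset\tfrac12K\cap\ker f.$$
Every $A\subset K$ lies in $P(A)+[-2,2]e$, so Proposition 2.2(i) gives
$$\gamma_n(K_0)\ge\tfrac19\gamma_n(K)-\tfrac13. \tag{5.1}$$

Let $A\subset K_0$ and $1\le|A|\le n$. An *$(N,n,A)$-block* consists of $2n$ consecutive cells of the grid of step $1/N$, not including the last cell, together with the vectors $u_1,\dots,u_n$ of Theorem 4.3. The first $n$ cells are *idle* and the others are *active*. Denote by $I_k$ the closed middle half of the $k$th active cell.

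A *schedule* is a finite or countable family of blocks, possibly on different grids, occupying disjoint intervals. In the countable case we require that the largest norm of a vector in the $r$th block tend to zero as $r\to\infty$.

**Lemma 5.1 (realization by an autonomous inclusion).** *For every schedule there is an autonomous $F\in\mathcal F(K)$ such that, for each $(N,n,A)$-block in the schedule,*
$$N\Delta_N(F)\ge c\,\frac nN\,\frac{\gamma(A)}\kappa-1. \tag{5.2}$$

**Proof.** Let $\Lambda$ be the union of $[0,1]\times\{0\}$ and the sets $I_k\times\{u_k\}$ from all blocks. This is a compact subset of $[0,1]\times K_0$. Define $y(t)$ by $y(0)=0$, with $\dot y=u_k$ on each $I_k$ and $\dot y=0$ elsewhere on $\mathbb R$. Put $\sigma(x):=4f(x)$ and
$$\psi(x,s):=\min\Big\{1,\ \tfrac14\big(|\sigma(x)-s|+\|Px-y(\sigma(x))\|\big)\Big\},$$
$$F(x):=\Big\{w+\tfrac14\big(1+\psi(x,s)\big)e:\ (s,w)\in\Lambda\Big\}.$$
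The values of $F$ are compact subsets of $\frac12K+\frac12K=K$. The mappings $\sigma$, $P$, $y$ have Lipschitz constants at most $8$, $2$, $\frac12$, so $F$ has Lipschitz constant at most $14/16$. Thus $F\in\mathcal F(K)$.

The arc $\bar x(t)=y(t)+te/4$ solves (2.1). Indeed, $\sigma(\bar x(t))=t$, and the choice $(s,w)=(t,\dot y(t))$ gives $\psi=0$.

*The endpoint error controls all deviations.* Fix an $(N,n,A)$-block and any solution of (2.2) with $N$ steps. Let $(s_j,w_j)\in\Lambda$ be its choices, and write
$$\psi_j=\psi(x_j,s_j),\qquad z_j=Px_j=h\sum_{i<j}w_i,\qquad\eta=h\sum_{j<N}\psi_j\le1.$$
Since $\sigma(x_j)=t_j+h\sum_{i<j}\psi_i$, we have
$$0\le\sigma(x_j)-t_j\le\eta,\qquad \eta=\sigma(x_N-\bar x(1))\le8\|x_N-\bar x(1)\|.$$
Also $|\sigma(x_j)-s_j|\le2$ and $\|z_j-y(\sigma(x_j))\|\le1$, so the truncation in $\psi_j$ is inactive. Put
$$W:=\sum_{j<N}\big(|t_j-s_j|+\|z_j-y(t_j)\|\big).$$
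Replacing $\sigma(x_j)$ by $t_j$ in the formula for $\psi_j$ gives
$$hW\le4\eta+\tfrac32\eta\le48\|x_N-\bar x(1)\|. \tag{5.3}$$

*Moving increments to their scheduled times.* Let $\hat y(t):=h\sum_{j:\,s_j<t}w_j$. The term $hw_j$ appears in exactly one of $z_k$ and $\hat y(t_k)$ for at most $|t_j-s_j|/h+1$ indices $k$. Since $\|w_j\|\le\frac12$, it follows that
$$\sum_{k<N}\|\hat y(t_k)-y(t_k)\|\le W+\tfrac12. \tag{5.4}$$
For the fixed block, let $b_k$ count the indices $j$ with $s_j\in I_k$ and $w_j=u_k$.

Suppose first that $\sum b_k>4n$. At most $3n$ grid points are at distance less than $nh$ from the union of the active cells. Hence more than $n$ indices have $|t_j-s_j|\ge nh$, and
$$W\ge n^2h\ge nh\,\gamma(A).$$

Suppose next that $\sum b_k\le4n$. At the right endpoints of the $n$ idle cells, $\hat y-y$ takes one value $z$. At the right endpoint of the $k$th active cell it equals $z+\frac h2S_k$, where $S_k=\sum_{l\le k}(2b_l-1)u_l$. By (5.4) and (4.3),
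$$W+\tfrac12\ge n\|z\|+\sum_{k=1}^n\big\|z+\tfrac h2S_k\big\|\ge\frac h2\sum_{k=1}^n\|S_k\|\ge c\,nh\,\frac{\gamma(A)}\kappa.$$

In both cases (5.3) bounds $N\|x_N-\bar x(1)\|$ from below by the right-hand side of (5.2). Since $x_N\in R_N(F)$ was arbitrary, (5.2) follows. $\triangle$

**Theorem 5.2 (exact order).** *Let $X$ have nontrivial type, and let $K$ satisfy (A1). Then, for all $N$,*
$$\frac c{\kappa(X)}\,\frac{\gamma_N(K)}N\le\Delta_N(K)\le C_X\,\frac{\gamma_N(K)}N.$$
*The lower estimate remains true if only autonomous inclusions are admitted.*

**Proof.** The upper estimate follows from Theorem 3.2 and Proposition 2.2(iii).

For $F\equiv\{0,e\}$, the set $R(F)$ is the segment $[0,e]$, while $R_N(F)=\{je/N:0\le j\le N\}$. Thus
$$N\Delta_N(F)\ge\tfrac14. \tag{5.5}$$
This settles the lower estimate for $N\le2$.

For $N\ge3$ let $n=\lfloor(N-1)/2\rfloor\ge N/4$. Use a single $(N,n,A)$-block with $\gamma(A)\ge\frac12\gamma_n(K_0)$. By (5.1), (5.2), and $\gamma_N(K)\le4\gamma_n(K)$, we obtain an autonomous $F$ with
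$$N\Delta_N(F)\ge c\gamma_N(K)/\kappa-C.$$
The larger of this bound and (5.5) is at least $c\gamma_N(K)/\kappa$, with a smaller $c$. $\triangle$

The inclusion just constructed depends on $N$. A countable schedule removes this dependence.

**Theorem 5.3 (rates for individual inclusions).** *Let $X$ have nontrivial type, let $K$ satisfy (A1), and let $(\rho_N)$ be any positive sequence. The following are equivalent:*

(i) *$\Delta_N(F)=O(\rho_N)$ for each $F\in\mathcal F(K)$;*

(ii) *$\Delta_N(F)=O(\rho_N)$ for each autonomous $F\in\mathcal F(K)$;*

(iii) *$\gamma_N(K)/N=O(\rho_N)$.*

**Proof.** By Theorem 5.2, only (ii)$\Rightarrow$(iii) needs proof. Assume (ii). Then $\inf_NN\rho_N>0$ by (5.5). If (iii) fails, choose for each $r\ge2$ an integer $N_r\ge2^{r+4}$ with
$$\gamma_{N_r}(K)\ge16^rN_r\rho_{N_r}.$$
Put $n_r=\lceil2^{-r-2}N_r\rceil$. The interval $(2^{-r},2^{-r+1})$ contains $2n_r$ consecutive cells of step $1/N_r$. Place on them an $(N_r,n_r,A_r)$-block, where
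$$A_r\subset2^{-r}K_0,\qquad\gamma(A_r)\ge2^{-r-1}\gamma_{n_r}(K_0).$$
These blocks form a schedule. Since $\gamma_{N_r}(K)\le2^{r+2}\gamma_{n_r}(K)$, estimates (5.1) and (5.2) give a single autonomous $F$ with
$$N_r\Delta_{N_r}(F)\ge c\,8^{-r}\gamma_{N_r}(K)/\kappa-C\quad\text{for all }r.$$
Hence $\Delta_{N_r}(F)/\rho_{N_r}\to\infty$, contrary to (ii). $\triangle$

**Remark 5.4 (the assumption on $X$ cannot be omitted).** Let $X=c_0$, let $N\ge4$ be a power of two, and let $K$ be the unit ball of the first $N$ coordinates. Spencer [18] proved that any $n$ vectors in the unit ball of $\ell_\infty^n$ admit signs with all partial sums of norm at most $C\sqrt n$. Using these signs, multiplied by a fair sign, in the proof of Theorem 3.2 gives $N\Delta_N(K)\le C\sqrt N$.

On the other hand, let $\Gamma$ dominate the columns of an $N\times N$ Hadamard matrix. The covariance $Q$ of its first $N$ coordinates satisfies $\operatorname{tr}Q^{-1}\le1$. So $(Q^{-1})_{ii}\le2/N$ for at least $N/2$ indices $i$. For distinct such indices, the Cauchy–Schwarz inequality gives $\mathbb E(\Gamma_i-\Gamma_j)^2\ge N/2$. Sudakov's minoration [11] then yields $\gamma_N(K)\ge c\sqrt{N\log N}$. Thus no positive constant works in the lower estimate of Theorem 5.2 for $c_0$.

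## 6 First-Order Convergence of Discrete Approximations

We can now answer the question posed in Section 1.

**Theorem 6.1 (criterion for order one).** *Let $X$ have nontrivial type, and let $K$ satisfy (A1). The following are equivalent:*

(i) *$\Delta_N(F)=O(1/N)$ for each $F\in\mathcal F(K)$, or equivalently for each autonomous one;*

(ii) *$\sup_N\gamma_N(K)<\infty$;*

(iii) *$K$ is contained in the Cameron–Martin space of a Radon Gaussian measure on $X$.*

*The implications* (iii)$\Rightarrow$(ii)$\Rightarrow$(i) *hold in every Banach space.*

**Proof.** Theorem 5.3 gives (i)$\Leftrightarrow$(ii), and Theorem 3.2 gives (ii)$\Rightarrow$(i) in every space.

Assume (iii). By (A1), $K$ is the unit ball of a Banach space continuously embedded in $X$. The closed graph theorem shows that $K$ is bounded in the Cameron–Martin norm. A multiple of the Gaussian vector therefore dominates $K$, which gives (ii).

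Assume (ii), and fix $M>\sup_N\gamma_N(K)$. For each finite $A\subset K$ choose a dominating vector $\Gamma_A$ with $\mathbb E\|\Gamma_A\|\le M$. Take an ultrafilter on the finite subsets of $K$ that refines the order filter of inclusion, and put
$$\mathcal Q(f):=\lim_A\mathbb Ef(\Gamma_A)^2,\qquad f\in X^*.$$
This is a quadratic form with $f(v)^2\le\mathcal Q(f)\le\frac\pi2M^2\|f\|^2$ for all $v\in K$. Hence
$$H:=\Big\{x\in X:\ |x|_H:=\sup_{\mathcal Q(f)\le1}f(x)<\infty\Big\}$$
is a Hilbert space continuously embedded in $X$, and its unit ball contains $K$.

If $\zeta_1,\dots,\zeta_n$ are orthonormal in $H$, then $\sum_if(\zeta_i)^2\le\mathcal Q(f)$ for every $f$. Let $f_1,\dots,f_m$ lie in the unit ball of $X^*$. Comparing covariances in $\mathbb R^m$, we obtain
$$\mathbb E\max_j\Big|f_j\Big(\sum_ig_i\zeta_i\Big)\Big|\le\lim_A\mathbb E\max_j|f_j(\Gamma_A)|\le M.$$
Thus $\mathbb E\|\sum g_i\zeta_i\|\le M$.

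A space of nontrivial type contains no copy of $c_0$. In such a space, a series of independent symmetric vectors whose partial sums are bounded in $L^1$ converges almost surely, by the theorem of Hoffmann-Jørgensen and Kwapień [11, Chapter 9]. So $\sum g_i\zeta_i$ converges for every orthonormal sequence in $H$. In particular $\|\zeta_i\|\to0$ along every such sequence, which forces an orthonormal basis of $H$ to be countable. The Gaussian series over this basis defines a Radon Gaussian measure with Cameron–Martin space $H$. $\triangle$

In a Hilbert space, condition (iii) says that $K$ lies in the range of a Hilbert–Schmidt operator. The error can then be computed without Gaussian vectors. Let $\|\cdot\|_{\rm nuc}$ denote the sum of the singular values of an operator, and put
$$\nu_N(K):=N^{-1/2}\sup_{v_1,\dots,v_N\in K}\big\|[v_1\ \cdots\ v_N]\big\|_{\rm nuc},$$
where $[v_1\ \cdots\ v_N]:\mathbb R^N\to X$ is the operator with these columns.

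**Theorem 6.2 (nuclear norm formula).** *If $X$ is a Hilbert space and $K$ satisfies (A1), then*
$$c\,\nu_N(K)/N\le\Delta_N(K)\le C\,\nu_N(K)/N$$
*with absolute constants.*

**Proof.** The constants in Theorem 5.2 are absolute for Hilbert spaces, so it suffices to compare $\nu_N$ with $\gamma_N$. If $\Gamma$ has covariance $Q$ and dominates $v_1,\dots,v_N$, then $v_k=Q^{1/2}z_k$ with $\|z_k\|\le1$. Hence
$$\|[v_1\ \cdots\ v_N]\|_{\rm nuc}\le\|Q^{1/2}\|_{\rm HS}\sqrt N\le C\sqrt N\,\mathbb E\|\Gamma\|.$$
Thus $\nu_N\le C\gamma_N$.

Conversely, let $v_1,\dots,v_N\in K$ be not all zero. On their span, minimize $\operatorname{tr}Q$ over positive definite $Q$ with $\langle Q^{-1}v_i,v_i\rangle\le1$ for all $i$. As in Lemma 4.1, a minimizer exists and the multiplier rule applies. It gives $Q^2=\sum\mu_i\,v_i\otimes v_i$, with $\mu_i\ge0$ supported on the active constraints. Multiplying by $Q^{-1}$ and taking traces gives $\sum\mu_i=\operatorname{tr}Q$. With $p_i=\mu_i/\operatorname{tr}Q$ and $\Sigma=\sum p_i\,v_i\otimes v_i$, we get
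$$\gamma(\{v_1,\dots,v_N\})\le(\operatorname{tr}Q)^{1/2}=\operatorname{tr}\Sigma^{1/2}.$$
Form an operator $V$ by repeating the column $v_i$ exactly $\lceil Np_i\rceil$ times. It has at most $2N$ columns and satisfies $VV^*\ge N\Sigma$. Splitting its columns into two groups gives
$$\sqrt N\operatorname{tr}\Sigma^{1/2}\le\|V\|_{\rm nuc}\le2\sqrt N\,\nu_N.$$
Therefore $\gamma_N\le2\nu_N$. $\triangle$

**Example 6.3 (ellipsoids and Sobolev balls).** Let $K$ be the image of the unit ball of a Hilbert space under a diagonal operator $B$ with entries $1=\alpha_1\ge\alpha_2\ge\dots\ge0$. Then
$$\Delta_N(K)\asymp\frac1N\Big(\sum_{k\le N}\alpha_k^2\Big)^{1/2}.$$
Indeed, the restriction of $B$ to any $N$-dimensional subspace has squared Hilbert–Schmidt norm at most $\sum_{k\le N}\alpha_k^2$, which bounds $\nu_N^2$ from above. In the other direction, a Gaussian vector dominating the first $N$ semiaxes has $k$th coordinate of variance at least $\alpha_k^2$, which bounds $\gamma_N$ from below.

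For the Euclidean ball of $\mathbb R^d$ the error is thus of order $\sqrt{\min(d,N)}/N$. For the unit ball of $H^s(\mathbb T^d)$ in $L^2(\mathbb T^d)$ we have $\alpha_k\asymp k^{-s/d}$. With constants depending on $s$ and $d$, and for $N\ge2$,
$$\Delta_N(K)\asymp\begin{cases}h,&s>d/2,\\ h\sqrt{\log(1/h)},&s=d/2,\\ h^{1/2+s/d},&0\le s<d/2.\end{cases}$$

**Example 6.4 (velocities of bounded variation in space).** Let $X=L^2(0,1)$ and $K=\{u:\|u\|_\infty+\operatorname{Var}u\le1\}$. Then, for $N\ge2$,
$$\Delta_N(K)\asymp h\log(1/h).$$

For the upper estimate, let $\Pi_l$ denote averaging over the dyadic intervals of length $2^{-l}$. On $K$ we have $\|u-\Pi_lu\|_2\le2^{-l/2}$. Let $V$ have $N$ columns in $K$. The operator $(\Pi_{l+1}-\Pi_l)V$ has rank at most $2^l$ and Hilbert–Schmidt norm at most $2^{-l/2}\sqrt N$, so its nuclear norm is at most $\sqrt N$. The same bound holds for $\Pi_0V$, and for $(I-\Pi_L)V$ when $2^L\ge N$. Hence $\nu_N\le\lceil\log_2N\rceil+2$.

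For the lower estimate take $v_k=\frac12\mathbf 1_{[0,k/N]}$. In an orthonormal basis of step functions, $[v_1\ \cdots\ v_N]$ is $1/(2\sqrt N)$ times the triangular matrix of ones. The $k$th singular value of that matrix is
$$\Big(2\sin\frac{(2k-1)\pi}{4N+2}\Big)^{-1}\ge\frac N{\pi k}.$$
Thus $\nu_N\ge(\log N)/(2\pi)$.

**Remark 6.5 (scope).** The rates above concern reachable sets and, in (3.1), the time average of the trajectory error. We have not determined the exact order of the error in the uniform norm. We also leave open the exact criterion for order one in spaces of trivial type, where Theorem 6.1 gives only a sufficient condition.
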